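# Characterizing Homogeneous Neural Populations Whose Spike and Silence Interactions Do Not Grow Exponentially

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interactions that alternate in sign and shrink with their order, combined with an entropy-cancelling base measure, can generate widespread neural population activity. We ask the converse question: which populations can have shrinking interactions? We consider $N$ neurons sampled from a fixed infinite exchangeable population whose rate has an arbitrary distribution on $(0,1)$. We prove that the interactions among spikes and those among silences are both at most $e^{o(N)}$ in magnitude if and only if either the neurons are independent, or the rate has a density that continues holomorphically and without zeros to the Runge region of equispaced interpolation. In the second case, widespread activity and the entropy-cancelling form follow at all rates in $(0,1)$. If only spike interactions are controlled, they follow at rates below $2/3$, provided that the support has two points there. Finally, if the density is holomorphic and zero-free on a neighborhood of the closed region, then for large $N$ the interactions alternate and shrink from order $2$ through order $N-2$, whether or not the density is sparse.

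*Keywords:* Higher-order interactions, widespread distribution, binary patterns, exponential family distribution, exchangeability, Runge phenomenon

## 1. Introduction

The joint activity of binary neurons can be written as an exponential family distribution with one interaction parameter for each subset of neurons. Interactions among more than two neurons are called higher-order interactions (HOIs). Their low orders often show a regular structure. Signs that alternate with the order were found in hippocampal activity (Shimazaki et al., 2015). Alternation with decreasing magnitude also appears in the dichotomized Gaussian (DG) model of common input (Macke et al., 2011; Shimazaki et al., 2015).

HOIs are tied to *widespread* activity, meaning that the fraction of active neurons keeps a positive, finite density as the population grows. Amari et al. (2003) showed that widespread activity requires interactions of every order. Rodríguez-Domínguez and Shimazaki (2023) gave sufficient conditions. They multiplied the probability of a pattern with $n$ spikes by the base measure $1/\binom Nn$, which cancels the entropy of the count. Adding alternating and shrinking interactions then produced sparse, widespread densities.

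These results leave open what shrinking interactions imply about a population. They also leave open whether the exact cancellation of entropy is a special modeling choice. We study both questions when the recorded neurons are a sample from one large homogeneous population. We assume no density or smoothness for its rate distribution, and we weaken shrinking to the absence of exponential growth.

When this condition is imposed on both spikes and silences, it has an exact characterization. Apart from independent neurons, it holds precisely when the rate density has a zero-free holomorphic continuation to an explicit region of the complex plane. For correlated neurons, the condition therefore forces both widespread activity and the entropy-cancelling base measure.

The closest mathematical work we know is that of Liggett et al. (2007), who asked which prescribed mean-field Hamiltonians extend to infinite exchangeable sequences. They showed, for example, that a fixed nonzero three-body term added to the Curie–Weiss model prevents extension for large $N$. We allow all orders and classify the mixing distributions. The region that appears is that of Runge (1901), and bounding finite differences of a holomorphic function by contour integration is classical (Flajolet and Sedgewick, 1995). Our main work is the reverse implication, for the logarithm of an $N$-dependent transform of an arbitrary measure.

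Section 2 defines the interactions. Section 3 gives the characterization, and Section 4 treats alternation and shrinking. Sections 5 and 6 contain examples and a discussion. All proofs are in the appendices.

## 2. Homogeneous population of neurons

### 2.1 Interactions of sampled neurons

Let $X_1,X_2,\ldots\in\{0,1\}$ be exchangeable. By de Finetti's theorem, the neurons are independent given a random rate. Its distribution $\mu$ is also the limiting distribution of $R_N=N^{-1}\sum_{i\le N}X_i$. Throughout, $\mu$ is a fixed probability measure on $(0,1)$. A pattern $\mathbf x$ of $N$ neurons with $n$ spikes has probability $F_N(n)$, where

$$
F_N(s)=\int r^s(1-r)^{N-s}\,\mu(dr),\qquad L_N(s)=\log F_N(s).
$$

On $[0,N]$, the function $L_N$ is convex and $L_N=O(N)$. The *spike interactions* are defined by

$$
\log\mathcal P(\mathbf x)=\theta_0^{(N)}+\sum_{k=1}^N\theta_k^{(N)}\sum_{i_1<\cdots<i_k}x_{i_1}\cdots x_{i_k}.
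$$

Thus $\theta_k^{(N)}=\Delta^kL_N(0)$, where $\Delta$ is the forward difference. Unlike Rodríguez-Domínguez and Shimazaki (2023), we do not factor out a base measure, since we wish to derive it.

Expanding in the variables $1-x_i$ gives the *silence interactions* $\bar\theta_k^{(N)}=(-1)^k\Delta^kL_N(N-k)$. More generally, $\Delta^kL_N(n)$ is the *conditional interaction* of $k$ neurons when exactly $n$ of the others are active.

**Definition 1.** A family of interactions is *subexponential* if its largest magnitude at population size $N$ is at most $e^{o(N)}$.

Interactions whose magnitudes shrink from order two onward are subexponential, because those of order at most two are $O(N)$.

### 2.2 Interactions of the entropy-cancelling base measure

For $k\ge2$ and $j\ge1$, put

$$
A(k,j)=\int_0^\infty e^{-jt}(1-e^{-t})^{k-1}\frac{dt}{t}\in(0,\log2].
$$

The first difference of $-\log\binom Nn$ is $\log(n+1)-\log(N-n)$. Using $\log u=\int_0^\infty(e^{-t}-e^{-ut})\,dt/t$, we obtain

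$$
-\Delta^k\log\binom Nn=(-1)^kA(k,n+1)+A(k,N-n-k+1). \tag{1}
$$

Its value at $n=0$, denoted $\gamma_k^{(N)}$, is the interaction of order $k$ carried by the base measure.

## 3. Populations with subexponential interactions

The Runge region of $[0,1]$ is

$$
\Omega=\{z\in\mathbb C:V(z)<0\},\qquad V(z)=1+\int_0^1\log|z-t|\,dt .
$$

It is an oval whose real section is $(0,1)$. Its highest boundary point is $\frac12+iy_*$, where $y_*\approx0.2628$.

**Theorem 1.** *For a probability measure $\mu$ on $(0,1)$, the following are equivalent.*

*(a) The spike and silence interactions are subexponential.*

*(b) The family of all conditional interactions is subexponential.*

*(c) Either $\mu$ is a point mass, or it has a density $p$ that extends to a holomorphic function without zeros on $\Omega$.*

*In the second case of (c), uniformly for $n/N$ in compact subsets of $(0,1)$,*

$$
\mathcal P(\mathbf x)=\frac{1+o(1)}{N+1}\,\binom Nn^{-1}p\!\left(\frac nN\right),\qquad n=\sum_i x_i. \tag{2}
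$$

A point mass describes independent neurons. Every other population satisfying (a) is widespread, and Eq. (2) is the entropy-cancelling model with exponent $\log p$.

The spike interactions alone force a similar conclusion over the range of rates most relevant to sparse activity.

**Theorem 2.** *Suppose that the spike interactions are subexponential and that the support of $\mu$ contains two points of $(0,2/3)$. Then $\mu$ has a strictly positive real-analytic density $p$ on all of $(0,2/3)$, and Eq. (2) holds uniformly on compact subsets of that interval.*

Appendix B proves both theorems by following the complex zeros of $F_N$. Subexponential interactions make $L_N$ almost band-limited, which keeps the zeros away from the real axis. A Pólya urn recursion turns any such zero-free region into a holomorphic continuation of the density. Polynomial interpolation then enlarges the region until it fills $\Omega$.

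## 4. Populations with alternating and shrinking interactions

If the condition on the density also holds across the boundary of $\Omega$, the interactions are determined almost completely.

**Theorem 3.** *Suppose that $\mu$ has a density that is holomorphic and zero-free on a neighborhood of $\overline\Omega$. There are $c,C>0$ such that*

$$
\big|\theta_k^{(N)}-\gamma_k^{(N)}\big|\le \frac{Ce^{-ck}}N,\qquad 2\le k\le N. \tag{3}
$$

*For all sufficiently large $N$,*

$$
\theta_2^{(N)}>-\theta_3^{(N)}>\theta_4^{(N)}>\cdots>(-1)^{N-2}\theta_{N-2}^{(N)}>0. \tag{4}
$$

*The same statements hold for the silence interactions.*

The proof is in Appendix C. The limit of each fixed order is the same for every density in this class:

$$
\theta_2^{(N)}\to\log2,\qquad \theta_3^{(N)}\to-\log\frac43,\qquad \theta_4^{(N)}\to\log\frac{32}{27}.
$$

## 5. Examples and neural interpretation

**Sparse and dense populations.** The truncated exponential, polylogarithmic and shifted-geometric densities of Rodríguez-Domínguez and Shimazaki (2023) are exponentials of functions holomorphic off $(-\infty,-1]$. Theorem 3 applies to neurons sampled from each of them. It also applies to $p(r)\propto e^{\kappa r}$ with large $\kappa>0$, for which most neurons are usually active. Thus the pattern (4) does not by itself indicate sparsity.

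**Common input.** In the DG model with input correlation in $(0,1)$, $\log p$ is a polynomial in the Gaussian quantile function. The Gaussian distribution function is entire, has no critical points, and has only $0$ and $1$ as finite asymptotic values. Its inverse therefore continues to the simply connected region $\Omega$. By Theorem 1, the DG interactions are subexponential uniformly over all orders.

**Bounded rates.** Suppose that the rate is nonconstant and never exceeds some $r_0<2/3$. By Theorem 2, there is $c>0$ such that $\max_k|\theta_k^{(N)}|\ge e^{cN}$ for infinitely many $N$. This holds even if $\mu$ has an infinitely differentiable density.

**A transition within a sparse family.** The densities $p(r)\propto e^{-\kappa r}+e^{-\kappa/2}$, with $\kappa>0$, are positive, decreasing and entire. Their zeros nearest the real axis are $\frac12\pm i\pi/\kappa$. For $\kappa<\pi/y_*\approx11.96$, the interactions satisfy (4) for large $N$. For $\kappa>\pi/y_*$, the spike or silence interactions grow exponentially along a subsequence.

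## 6. Discussion

For correlated neurons sampled from a fixed homogeneous population, entropy cancellation follows as soon as the spike and silence interactions are subexponential. The fixed population is essential. Mean-field pairwise models chosen separately for each $N$ have no HOIs and can have concentrated, bimodal rate distributions.

Our results are asymptotic, and the last example shows that very high orders respond to perturbations too small to see in a recording. Two mathematical questions remain. We have not proved that the silence interactions can be omitted from Theorem 1(a), and we do not claim that $2/3$ is optimal in Theorem 2. Also, Theorem 3 does not cover densities that are singular on $\partial\Omega$, as DG densities generally are. For those, we prove subexponential size but not alternation.

## References

Amari, S., Nakahara, H., Wu, S., & Sakai, Y. (2003). Synchronous firing and higher-order interactions in neuron pool. *Neural Computation*, 15, 127–142.

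Flajolet, P., & Sedgewick, R. (1995). Mellin transforms and asymptotics: Finite differences and Rice's integrals. *Theoretical Computer Science*, 144, 101–124.

Levin, B. Ya. (1964). *Distribution of Zeros of Entire Functions*. American Mathematical Society.

Liggett, T. M., Steif, J. E., & Tóth, B. (2007). Statistical mechanical systems on complete graphs, infinite exchangeability, finite extensions and a discrete finite moment problem. *Annals of Probability*, 35, 867–914.

Lupaş, A. (1972). *Die Folge der Betaoperatoren*. Dissertation, Universität Stuttgart.

Macke, J. H., Opper, M., & Bethge, M. (2011). Common input explains higher-order correlations and entropy in a simple model of neural population activity. *Physical Review Letters*, 106, 208102.

Rodríguez-Domínguez, U., & Shimazaki, H. (2023). Modeling higher-order interactions in sparse and heavy-tailed neural population activity. arXiv:2308.13257.

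Runge, C. (1901). Über empirische Funktionen und die Interpolation zwischen äquidistanten Ordinaten. *Zeitschrift für Mathematik und Physik*, 46, 224–243.

Schmeisser, G., & Stenger, F. (2007). Sinc approximation with a Gaussian multiplier. *Sampling Theory in Signal and Image Processing*, 6, 199–221.

Shimazaki, H., Sadeghi, K., Ishikawa, T., Ikegaya, Y., & Toyoizumi, T. (2015). Simultaneous silence organizes structured higher-order interactions in neural populations. *Scientific Reports*, 5, 9821.

Sjöstrand, J. (1982). Singularités analytiques microlocales. *Astérisque*, 95.

Zalcman, L. (1975). A heuristic principle in complex function theory. *American Mathematical Monthly*, 82, 813–817.

## Appendix A. Preliminaries

We write $z=x+iy$ and $H(x)=-x\log x-(1-x)\log(1-x)$. Positive constants $c,C$ may change between occurrences.

### A.1 The Runge region

The function $V$ is continuous, harmonic off $[0,1]$, and strictly increasing in $|y|$ and in $|x-\frac12|$. If $\psi$ is the angle subtended by $[0,1]$ at $z$, then

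$$
V(z)=x\log|z|+(1-x)\log|1-z|+|y|\psi .
$$

In particular, $V=-H$ on $[0,1]$. For $0\le a<\log2$, define

$$
\Omega_a=\{V<-a\},\qquad D_a=\bigcup_{0<\beta\le1}\big(\beta\Omega_a\cup(1-\beta\Omega_a)\big).
$$

Since $\partial_yV\ne0$ off the real axis, $\partial\Omega_a$ is smooth at its nonreal points.

**Lemma 1.** *The domain $D_a$ is simply connected. With each point $z$ it contains the triangle with vertices $0,z,1$, except for $0$ and $1$. Moreover, $D_0=\Omega$, and $\sup_{D_a}|\arg\frac z{1-z}|<\pi/2$ if $a>0$.*

*Proof.* Put $J=\bigcup_\beta\beta\Omega_a$. This set is preserved by moving radially toward $0$ or vertically toward the real axis. By the monotonicity of $V$, a point of $J$ with $x\ge\frac12$ lies in $\Omega_a$. Hence the left halves of $D_a$ and $J$ coincide.

If $(x+iy)/\beta\in\Omega_a$ and $x\le x'\le\frac12$, monotonicity also gives $(x'+iy)/\max(\beta,2x')\in\Omega_a$. Thus, for $z$ in the left half of $D_a$, the segment $[z,1)$ stays in $J$ until it reaches $x=\frac12$, and afterward lies in $1-J$. The triangle property follows by symmetry. Being a region between two graphs over $(0,1)$, $D_a$ is simply connected.

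On the circle $|z-\frac12|=\frac12$ we have $V=\frac\pi2\sqrt{x(1-x)}-\frac12H(x)\ge0$, since $H(x)\le2\sqrt{x(1-x)}$. So $\Omega$ lies inside this circle. For $z\in\Omega$ and $0<t\le1$,

$$
\frac d{dt}\frac{V(tz)}t=-\frac{\log|1-tz|}{t^2}>0 .
$$

Hence $tz\in\Omega$, and $D_0=\Omega$. Finally, for $a>0$ the compact set $\overline{\Omega_a}$ lies in a convex lens $|\arg\frac z{1-z}|\le\phi<\pi/2$ with vertices $0,1$. So does $D_a$. ∎

Let $\omega_K(w)=\binom{Kw}{K+1}$. Stirling's formula gives $|\omega_K(w)|=e^{K(V(w)+o(1))}$, uniformly for bounded $w$ at distance at least $1/(4K)$ from the nodes $j/K$, $0\le j\le K$. For $a>0$, let $\Gamma_a$ be $\partial\Omega_a$, modified within $O(1/K)$ of its two real points to keep this distance.

Suppose that $G$ is defined at all nodes and is holomorphic on and inside $\Gamma_a$. Let $\Pi$ be its interpolating polynomial of degree at most $K$, and put $G_j=(-1)^{K-j}\binom KjG(j/K)$. The residue theorem and Lagrange's formula give

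$$
\sum_{j=0}^KG_j=\frac K{K+1}\,\frac1{2\pi i}\oint_{\Gamma_a}\frac{G(t)\,dt}{\omega_K(t)}+\sum_{\rm out}G_j, \tag{A1}
$$

$$
\frac{\Pi(w)-\mathbf 1_{\rm in}(w)G(w)}{\omega_K(w)}
=\frac1{2\pi i}\oint_{\Gamma_a}\frac{G(t)\,dt}{(w-t)\omega_K(t)}+\sum_{\rm out}\frac{(K+1)G_j}{Kw-j}. \tag{A2}
$$

Here "in" and "out" refer to $\Gamma_a$. Outside nodes satisfy $\binom Kj\le e^{K(a+o(1))}$. Therefore, if $|G|\le M$ on the contour and the nodes, both right sides have magnitude at most $Me^{K(a+o(1))}$. In (A2), this holds locally uniformly off $[0,1]\cup\partial\Omega_a$.

### A.2 Exponential rates

Let $\lambda_j\to\infty$, and let $f_j$ be holomorphic functions locally bounded by $e^{O(\lambda_j)}$. Their *rate* at scale $\lambda_j$ is

$$
[f](w)=\lim_{\rho\downarrow0}\ \limsup_j\ \lambda_j^{-1}\log\sup_{|w'-w|\le\rho}|f_j(w')|.
$$

It is upper semicontinuous. By the sub-mean inequality and Fatou's lemma, it is subharmonic, possibly identically $-\infty$. Upper bounds on rates give uniform bounds on compact sets. We also have

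$$
[f']\le[f],\qquad [fg]\le[f]+[g],\qquad [f+g]\le\max([f],[g]).
$$

**Lemma 2.** *Let $0<\rho<\rho'$ and $\varepsilon\ge0$. Suppose that $f_j,\Pi_j$ are holomorphic near $|w-w_0|\le6\rho'$, that $[f]\le\varepsilon$ on this disc, and that $\liminf|f_j(w_0)|>0$. There is $C_0$, depending only on $\rho/\rho'$, such that*

$$
[f'-\Pi'f]<-C_0\varepsilon\quad\text{on }|w-w_0|\le\rho'
$$

*implies that $f_j$ has no zeros in $|w-w_0|\le\rho$ for large $j$.*

*Proof.* We use the minimum modulus theorem (Levin, 1964, Chapter I, Theorem 11). If $g$ is holomorphic with $g(0)=1$ and $|g|\le M$ on $|w|\le2eR$, and $0<\eta<1$, then

$$
\log|g|\ge-\left(2+\log\frac{3e}{2\eta}\right)\log M
$$

on $|w|\le R$, outside discs whose radii sum to at most $4\eta R$.

Take $R=\rho'$ and $8\eta<1-\rho/\rho'$. Then $|f_j|\ge e^{-\lambda_j(C_0\varepsilon+o(1))}$ on some circle about $w_0$ with radius in $(\rho,\rho')$. On these circles, $f_j'/f_j-\Pi_j'\to0$ uniformly. Its integral divided by $2\pi i$ counts the enclosed zeros, so that number is eventually zero. ∎

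### A.3 The population rate distribution at complex rates

On the strip $0<x<1$, define

$$
p_N(z)=(N+1)\binom N{Nz}F_N(Nz).
$$

The same formula at the nodes gives $p_N(n/N)=(N+1)\mathcal P(R_N=n/N)$. We write $B_Ng$ for this transform when $\mu$ is replaced by $g(r)\,dr$. It is the beta operator of Lupaş (1972). Rates of $p_N$ and $B_Ng$ are taken at scale $N$.

The identity $F_N(s)=F_{N+1}(s)+F_{N+1}(s+1)$ gives the urn recursion $p_N=S_Np_{N+1}$, where

$$
(S_NQ)(z)=\frac{N+1-Nz}{N+2}\,Q\!\left(z-\frac z{N+1}\right)+\frac{Nz+1}{N+2}\,Q\!\left(z+\frac{1-z}{N+1}\right).
$$

The operator $S_N$ does not raise the degree of a polynomial. In its Taylor expansion, the coefficient of $Q'$ is $(1-2z)/((N+1)(N+2))$.

Let $E$ be a compact union of closed discs of one radius $\rho$. Bernstein's inequality $\|Q'\|_E\le(d/\rho)\|Q\|_E$ for the supremum norm then gives

$$
\|S_NQ-Q\|_E\le C(d/N)^2\|Q\|_E,\qquad \deg Q\le d\le N. \tag{A3}
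$$

The next lemma is analogous to the characterization of analyticity by Gaussian transforms (Sjöstrand, 1982).

**Lemma 3.** *If $[p_N]\le0$ on an open subset $U$ of the strip, then $p_N$ converges locally uniformly on $U$. The limit is a density of $\mu$ on $U\cap\mathbb R$.*

*Proof.* Take concentric closed discs $E\subset E'\subset E''\subset U$ with radii in the ratio $1:2:4$. Fix a small $\varepsilon>0$. Let $Q_N$ be the Taylor polynomial of $p_N$ at their center, of degree $d_N=\lceil\varepsilon N\rceil$. Cauchy's estimate gives $|p_N-Q_N|\le2^{-d_N}e^{o(N)}$ on $E'$. Hence $e_N=Q_N-S_NQ_{N+1}$ satisfies $\|e_N\|_E\le e^{-\varepsilon N/2}$ for $N\ge N_0$, with $N_0$ large.

By (A3), for $j\ge m\ge N_0$ the operator $S_j$ is invertible on polynomials of degree at most $d_{m+1}$, with $\|S_j^{-1}-I\|\le C\varepsilon^2m^2/j^2$. On this space, $T_{N,m}=S_{N-1}^{-1}\cdots S_m^{-1}$ therefore converges as $N\to\infty$. Its norm is at most $e^{C\varepsilon^2m}$, with $C$ independent of $\varepsilon$. Now

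$$
Q_N=T_{N,N_0}Q_{N_0}-\sum_{m=N_0}^{N-1}T_{N,m}e_m .
$$

If $C\varepsilon<1/4$, dominated convergence shows that $Q_N$, and hence $p_N$, converges uniformly on $E$. The last assertion follows because $R_N$ converges in distribution to $\mu$. ∎

**Lemma 4.** *Let $0<a<\log2$, and let $g$ be holomorphic on $D_a$ and integrable on $(0,1)$. There are $c,C$, depending only on $a$, such that*

$$
[B_Ng](z)\le C\frac{|z-\zeta|^2}{|\zeta(1-\zeta)|}
$$

*whenever $\zeta\in\overline{D_a}\setminus\{0,1\}$ and $|z-\zeta|<c|\zeta(1-\zeta)|$. Also, $|B_Ng|\le e^{o(N)}\sup_{D_a}|g|$ on each compact subset of $D_a$, with $o(N)$ independent of $g$.*

*Proof.* By Stirling's formula, the integrand of $B_Ng(z)$ is $g(r)e^{N\Phi(r,z)+o(N)}$, where

$$
\Phi(r,z)=z\log\frac rz+(1-z)\log\frac{1-r}{1-z}.
$$

Let $\phi<\pi/2$ be the supremum in Lemma 1, and take $c=\frac12\cos\phi$. By continuity of the claimed bound in $\zeta$, we may assume $\zeta\in D_a$. Deform the integration path to the polygon

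$$
0\to\varepsilon\to\varepsilon\zeta\to\zeta\to1-\varepsilon(1-\zeta)\to1-\varepsilon\to1 .
$$

Lemma 1 permits this, and $g$ is integrable on the new path. For small $\varepsilon$, we have $\operatorname{Re}\Phi\le0$ on its first two and last two pieces, locally uniformly in $z$.

On the segment from $0$ to $\zeta$,

$$
\Phi(t\zeta,z)-\Phi(\zeta,z)=-\int_t^1\frac{(1-u)\zeta+(z-\zeta)}{u(1-u\zeta)}\,du .
$$

Since $u\zeta\in D_a$, the real part of the integrand is at least

$$
\frac{(1-u)|\zeta|\cos\phi-|z-\zeta|}{u|1-u\zeta|}.
$$

This is negative only if $1-u<|z-\zeta|/(|\zeta|\cos\phi)\le\frac12$. Also $|1-u\zeta|\ge|1-\zeta|$, because $|\zeta-\frac12|<\frac12$. Hence

$$
\operatorname{Re}\big(\Phi(t\zeta,z)-\Phi(\zeta,z)\big)\le \frac{2|z-\zeta|^2}{|\zeta(1-\zeta)|\cos\phi}.
$$

The segment from $\zeta$ to $1$ is symmetric. The function $z\mapsto\Phi(\zeta,z)$ has a double zero at $\zeta$ and second derivative $-1/(z(1-z))$, so it satisfies a bound of the same form. This proves the first assertion.

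For the second, take $\zeta=z$ and the path $0\to z\to1$, on which $\operatorname{Re}\Phi\le0$. ∎

## Appendix B. Populations with subexponential interactions

### B.1 Zero-free regions

Let $\Sigma$ be the support of $\mu$ in $(0,1)$. Since $L^N(\mu)$ norms increase to the essential supremum,

$$
N^{-1}L_N(Nx)\uparrow\ell(x):=\sup_{r\in\Sigma}\{x\log r+(1-x)\log(1-r)\}.
$$

The limit is finite, convex and lower semicontinuous on $[0,1]$, hence continuous. Convergence is uniform by Dini's theorem.

For $0<x<1$, the expression in braces is unimodal in $r$, with its peak at $r=x$. Thus $\ell(x)\le-H(x)$, with equality exactly on $\Sigma$. To the left or right of all of $\Sigma$, the function $\ell$ is affine. On each gap between two points of $\Sigma$, it is the maximum of two affine functions and has one corner. At all other points of $(0,1)$, the maximizer is unique and $\ell$ is differentiable.

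Let $\mathcal Z$ consist of the points of the strip that are limits of zeros of $p_N$ along subsequences $N\to\infty$.

**Lemma 5.** *Let $U$ be a simply connected domain in the strip, disjoint from $\mathcal Z$. Suppose that $I=U\cap\mathbb R$ is an interval containing two points of $\Sigma$. Then $p_N$ converges locally uniformly on $U$ to a zero-free function, which is a density of $\mu$ on $I$.*

*Proof.* On each compact subset of $U$, the function $N^{-1}\log F_N(Nz)$ is eventually holomorphic, with the branch real on $I$. Its real part is nonpositive, and it converges on $I$. The Montel–Vitali theorem gives locally uniform convergence on $U$, so $\ell$ is real-analytic on $I$.

If $I\not\subset\Sigma$, then $\ell$ is affine on a subinterval, hence on $I$. But an affine minorant cannot touch the strictly convex function $-H$ twice. Therefore $I\subset\Sigma$, and the limit on $U$ is $z\log z+(1-z)\log(1-z)$. Stirling's formula gives $[p_N]=0$, so Lemma 3 applies. Since $\mu(I)>0$, the limit of $p_N$ is not identically zero. It has no zeros by Hurwitz's theorem. ∎

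### B.2 Zeros near the real axis and proof of Theorem 2

**Lemma 6.** *Suppose that the spike interactions are subexponential. For every $x^*<2/3$, there is $c>0$ such that $\mathcal Z$ does not meet $\{0<x\le x^*,\ |y|<cx\}$.*

*Proof.* Put $\Theta_N=1+\max_k|\theta_k^{(N)}|$.

**Step 1: band-limited approximation.** Consider sequences of integers $N,n$ with $\limsup n/N\le x^*$ and $\log(N\Theta_N)=o(n)$. Define

$$
K=\min(2n,N),\qquad \xi=\frac n{K-n},\qquad
\Lambda(m)=L_N(n+m)-L_N(n)-mL_N'(n).
$$

Eventually $1\le\xi\le\xi_0<2$, where $\xi_0$ depends only on $x^*$. Assume that

$$
0\le\Lambda(m)\le C|m|,\qquad -n\le m\le K-n. \tag{B1}
$$

Introduce the window $b(s)=\xi^s\binom K{n+s}/\binom Kn$. The corresponding binomial distribution has mode $n$. Hence $0\le b\le1$ on the integers, and $\xi^n\binom Kn\ge(1+\xi)^K/(K+1)$. Stirling's formula gives

$$
\log b(s)=O\big((|s|+|s|^2)/n\big),\qquad s\in\mathbb C,\quad |s|\le n/4. \tag{B2}
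$$

Put $v(m)=b(m)\Lambda(m)$, extended by zero, and $\hat v(t)=\sum_m v(m)e^{imt}$. At the integers in (B1), we have $\Lambda(m)=\sum_{k\le K}\vartheta_k\binom{n+m}k$. Here $\vartheta_k=\theta_k^{(N)}$ for $k\ge2$, and $\vartheta_0,\vartheta_1=O(n)$. The identity

$$
\sum_j\binom Kj\binom jk u^j=\binom Kk u^k(1+u)^{K-k}
$$

therefore yields

$$
|\hat v(t)|\le e^{o(n)}\left(\frac{\xi+|1+\xi e^{it}|}{1+\xi}\right)^K.
$$

At $t=\pi$, the ratio is $(2\xi-1)/(1+\xi)<1$. Consequently, there are $0<\sigma'<\sigma<\pi$, depending only on $x^*$, such that eventually

$$
|\hat v(t)|\le e^{-cn},\qquad \sigma'\le|t|\le\pi. \tag{B3}
$$

Choose a smooth function $\chi$ supported in $[-\sigma,\sigma]$ and equal to one on $[-\sigma',\sigma']$. Set $\Psi(s)=\frac1{2\pi}\int\chi(t)\hat v(t)e^{-ist}dt$. The Fourier transform of $\chi$ is $O((1+|s|)^{-3}e^{\sigma|\operatorname{Im}s|})$. By (B1) and (B3), the entire function $\Psi$ satisfies

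$$
|\Psi(s)|\le C(1+|s|)e^{\sigma|\operatorname{Im}s|},\qquad
\Psi(m)=v(m)+O(e^{-cn})\quad(m\in\mathbb Z). \tag{B4}
$$

**Step 2: $\ell$ has no corner in $(0,2/3)$.** Suppose that it has a corner $x_0$, lying in a gap $(r_1,r_2)$ of $\Sigma$. Split $F_N=F_N^-+F_N^+$ into the integrals below and above the gap. On $(r_1,r_2)$, the convex functions $N^{-1}\log F_N^\pm(Nx)$ converge to two affine functions that cross at $x_0$. Their derivatives converge locally uniformly.

We can therefore choose integers $n=Nx_0+o(N)$ at which $\log(F_N^+/F_N^-)$ is bounded. Along a subsequence,

$$
\Lambda(m)\to\Lambda_\infty(m)=\log(1+\alpha e^{\alpha'm})+\text{an affine function of }m,
\qquad \alpha,\alpha'>0.
$$

Condition (B1) follows from convexity and $L_N=O(N)$, so Step 1 applies with $x_0$ in place of $x^*$. By (B2), $v\to\Lambda_\infty$ pointwise, with a uniform linear bound. By (B3), the distributional Fourier series of $\Lambda_\infty$ vanishes near $\pi$, and so does that of $\Delta^2\Lambda_\infty$.

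However, $\Delta^2\Lambda_\infty$ is positive and decays exponentially in both directions. Its Fourier series is real-analytic and positive at zero, a contradiction. In particular, near zero $\ell$ is either affine or equal to $-H$.

**Step 3: rescaling at a zero.** We use a rescaling argument in the spirit of Zalcman (1975). If the lemma fails, there are $x_j+iy_j\in\mathcal Z$ with $0<x_j\le x^*$, $y_j/x_j\to0$ and $x_j\to x_\infty$. Choose $N=N_j$ large enough that, with $\nu=Nx_j$, the function $F_N$ has a zero at $\nu+o(\nu)$ and

$$
\log(N\Theta_N)=o(\nu),\qquad \sup_{0\le s\le N}|L_N(s)-N\ell(s/N)|=o(\nu).
$$

After subtracting affine functions, the convex functions $u\mapsto\nu^{-1}L_N(\nu u)$ are uniformly bounded on $[0,\min(3,1/x_j)]$. Near $u=1$ they converge to $\ell(x_\infty u)/x_\infty$ if $x_\infty>0$, and to $0$ or $u\log u$ if $x_\infty=0$. The limit is differentiable at $1$ by Step 2. Thus any integers $n=\nu+o(\nu)$ satisfy (B1), and

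$$
L_N'(n+m)-L_N'(n)\to0\qquad\text{whenever }m=o(\nu). \tag{B5}
$$

Fix $\sigma/\pi<\tau<\tau'<1$. Start at the chosen zero, taken in the upper half-plane, with height $Y_0=o(\nu)$. Put $R=(\nu/Y_0)^{1/2}$. From a zero of height $Y$, move to a zero of height in $(0,\tau'Y)$ within distance $RY$, if one exists. The total displacement is $O(RY_0)=o(\nu)$. The process stops because $F_N$ has finitely many zeros in this range.

Let $Y$ be the final height, and let $n$ be an integer nearest the final real part. Continue $e^{\Lambda(s)}$ holomorphically by means of $F_N$. Since $\mu$ is positive, $|e^{\Lambda(s)}|\le e^{\Lambda(\operatorname{Re}s)}$. By (B5) and Vitali's theorem, $e^{\Lambda(s)}\to1$ locally uniformly, so $Y\to\infty$.

Now take rates at scale $Y$, and put

$$
f(w)=e^{\Lambda(Yw)},\qquad \Pi(w)=\Psi(Yw)/b(Yw).
$$

Then $f(0)=1$, the function $f$ has a zero at $i+o(1)$, and $[f]\le0$ on $\mathbb C$ by (B5). Every compact subset of $|\operatorname{Im}w|<\tau'$ is eventually free of zeros of $f$. On that strip, the Borel–Carathéodory inequality gives $[\log f]\le0$.

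Since $Y=o(n)$, Eqs. (B2) and (B4) give $[\Pi]\le\sigma|\operatorname{Im}w|$. They also give $|\Pi-\log f|\le e^{-cn}$ at the points $m/Y$, $m\in\mathbb Z$, of any fixed bounded set.

**Step 4: excluding the zero.** We claim that

$$
[\log f-\Pi]\le-\pi\tau\quad\text{on }\mathbb R. \tag{B6}
$$

We use sampling with a Gaussian multiplier (Schmeisser and Stenger, 2007). Fix $\varepsilon>0$, and let $w$ be near a real point $x$. For $G=\log f$ and for $G=\Pi$, integrate

$$
\frac{G(t)\,e^{-\varepsilon Y(t-w)^2}\sin(\pi Yw)}{(t-w)\sin(\pi Yt)}
$$

around a rectangle. Its vertical sides are at $\pm T+O(1/Y)$, midway between points $m/Y$. Its horizontal sides are at heights $\pm h$, where $h=\tau$ for $\log f$ and $h=\pi/(\pi-\sigma)$ for $\Pi$.

The residue at $w$ is $G(w)$. The sums of the other residues for the two choices of $G$ differ by at most $e^{-cn+O(Y)}$, which has rate $-\infty$. At $w=x$, the horizontal integrals have rate at most $-\pi\tau+\varepsilon h^2$. The vertical integrals have rate at most $\varepsilon(h^2-(T-|x|)^2)$. Letting $T\to\infty$ and then $\varepsilon\to0$ proves (B6).

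Let $u=[f'-\Pi'f]$. This subharmonic function is at most $\sigma|\operatorname{Im}w|$ everywhere, and at most $-\pi\tau$ on $\mathbb R$ by (B6). In each half-plane, $u-\sigma|\operatorname{Im}w|$ is subharmonic and bounded above. The maximum principle gives

$$
u(w)\le-\pi\tau+\sigma|\operatorname{Im}w|.
$$

Apply Lemma 2 with $w_0=0$, $\varepsilon=0$ and $1<\rho<\rho'<\pi\tau/\sigma$. It excludes the zero at $i+o(1)$, a contradiction. ∎

*Proof of Theorem 2.* The union of the open sectors from Lemma 6 is a simply connected domain with real section $(0,2/3)$. Apply Lemma 5. The convergence $p_N\to p$ gives Eq. (2). ∎

### B.3 Enlarging the zero-free region

**Lemma 7.** *Assume condition (a) of Theorem 1, and suppose that $\mu$ is not a point mass. If $0<a<\log2$ and $\mathcal Z\cap D_a=\emptyset$, then $\mathcal Z\cap D_{a'}=\emptyset$ for some $a'<a$.*

*Proof.* By Lemma 5, $p_N\to p$ on $D_a$, with $p$ zero-free. We show that each $\zeta\in\partial\Omega_a$ has a neighborhood $B$ such that $\beta B\cap\mathcal Z=\emptyset$ for every $0<\beta\le1$. These neighborhoods and $\Omega_a$ together cover some $\Omega_{a'}$ with $a'<a$. The same argument with spikes and silences exchanged then proves the lemma.

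By Lemma 1, $D_a$ contains a rhombus $\{|y|<c\min(x,1-x)\}$. This rhombus serves as $B$ when $\zeta$ is real.

Let $\zeta$ be nonreal. Fix $\beta$, put $K=\lfloor\beta N\rfloor$, and take rates at scale $K$. All bounds on rates below, and the neighborhoods on which they hold, are independent of $\beta$. Let $f(w)=p_N(Kw/N)$, and let

$$
\Pi(w)=\sum_{k=0}^Kc_k\binom{Kw}k
$$

interpolate $\log f$ at the nodes $j/K$. The values at the nodes are $O(N)$. For $k\ge2$ we have $c_k=\theta_k^{(N)}-\gamma_k^{(N)}$, so all $c_k$ are subexponential. For $|w|\ge3$, the magnitude of $\binom{Kw}k$ increases with $k\le K+1$. Hence $[\Pi/\omega_K]\le0$ on $|w|=4$.

The function $\log f$ is bounded on compact subsets of $\Omega_a$. Apply (A2) on $\Gamma_{a''}$ and let $a''\downarrow a$. This gives

$$
[\log f-\Pi]\le V+a\ \text{ on }\Omega_a\setminus\mathbb R,\qquad
[\Pi/\omega_K]\le a\ \text{ off }\Omega_a\cup[0,1].
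$$

Let $\eta$ be the harmonic measure of the circle $|w|=4$ in the domain $\{|w|<4\}\setminus(\overline{\Omega_a}\cup[0,1])$. The two-constants theorem improves the second bound to

$$
[\Pi]\le V+a-a\eta .
$$

This also holds at the nonreal points of $\partial\Omega_a$, where $\eta=0$.

Write $d(w)=\operatorname{dist}(w,\Omega_a)$. Near $\zeta$ and outside $\Omega_a$, Hopf's lemma gives $\eta\ge cd$. We also have $V+a\ge cd$ there, since $\nabla V(\zeta)\ne0$.

Apply Lemma 4 at $\beta\zeta'$, where $\zeta'\in\overline{\Omega_a}$ is nearest to $w$. Since $|\beta\zeta'(1-\beta\zeta')|\ge c\beta$, it gives

$$
[f](w)=\beta^{-1}[p_N](\beta w)\le Cd(w)^2
$$

near $\zeta$.

Put $u=[f'-\Pi'f]$. Inside $\Omega_a\setminus\mathbb R$, we have $u\le V+a$. Outside $\Omega_a$ and near $\zeta$,

$$
u\le Cd^2+\max(0,V+a-a\eta).
$$

The linear gain dominates the quadratic term. Thus $u-V-a\le-cd$ on a small closed disc about $\zeta$ that misses the real axis. The left side is subharmonic, and $d>0$ on an arc of the boundary circle. Poisson's inequality and $V(\zeta)=-a$ now give $u\le-c_1<0$ on a smaller disc about $\zeta$.

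Choose a small $\rho>0$ and $w_0\in\Omega_a$ with $|w_0-\zeta|<\rho/2$. We have $f(w_0)\to p(\beta w_0)\ne0$. Lemma 2 applies with $\rho'=2\rho$ and $\varepsilon=C(12\rho)^2$, once $C_0\varepsilon<c_1$. Since $K/N\to\beta$, we may take $B=\{|w-\zeta|<\rho/2\}$. ∎

### B.4 Proof of Theorem 1

**(a) implies (c).** Suppose that $\mu$ is not a point mass. Lemma 6, applied to spikes and to silences, shows that $\mathcal Z$ misses a rhombus $\{|y|<c\min(x,1-x)\}$. This rhombus contains $D_a$ when $a$ is close to $\log2$.

The set of $a$ with $\mathcal Z\cap D_a=\emptyset$ is therefore nonempty. It contains its infimum, because $D_a=\bigcup_{a'>a}D_{a'}$. By Lemma 7, the infimum is zero. Lemma 5 on $D_0=\Omega$ gives (c).

**(c) implies (b).** For a point mass, $L_N$ is affine. Otherwise, Lemmas 4 and 3 show that $p_N\to p$ locally uniformly on $\Omega$, which also proves Eq. (2). By Eq. (1), it suffices to bound the differences of $n\mapsto\log p_N(n/N)$.

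Fix small $a,\delta>0$. Differences of order $k<\delta N$ are $O(N2^{\delta N})$. For $k\ge\delta N$ and $n+k\le N$, apply (A1) with $K=k$ and

$$
G(w)=\log p_N\big((n+kw)/N\big).
$$

For $w\in\overline{\Omega_{a/2}}$, the arguments of $p_N$ lie in a fixed compact subset of $\Omega$, by the triangle property. So $G$ is uniformly bounded on and inside $\Gamma_a$, and is $O(N)$ at all nodes. The differences are at most $e^{N(a+o(1))}$. Letting $a,\delta\to0$ gives (b).

**(b) implies (a)** by definition. ∎

## Appendix C. Proof of Theorem 3

Choose $a_1>0$ such that $p$ is holomorphic and zero-free on $\{V<2a_1\}$. Let $E\subset\{V\le a_1\}$ be a closed $\rho$-neighborhood of $\overline\Omega$. It is star-shaped about $0$, because $\overline\Omega$ is.

The Bernstein–Walsh theorem gives geometrically convergent polynomial approximations to any function holomorphic near a compact set with connected complement. Applied to $\{V\le a_1\}$, it gives $p=\sum_dq_d$ on $E$, with $\deg q_d\le d$ and $\|q_d\|_E\le Ce^{-cd}$.

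The operator $B_N$ maps $r^j$ to $\prod_{i=1}^j(Nz+i)/(N+1+i)$. Thus $B_Nq\to q$ for every polynomial $q$, without increase of degree. Since $B_N=S_NB_{N+1}$, Eq. (A3) gives

$$
\|B_Nq_d-q_d\|_E\le\big(e^{Cd^2/N}-1\big)\|q_d\|_E,\qquad d\le N.
$$

For small fixed $\varepsilon>0$, dominated convergence shows that $g_N=B_N\sum_{d\le\varepsilon N}q_d$ converges to $p$ uniformly on $E$.

The omitted part of $p$ is exponentially small on $E$. Hence $p_N-g_N=O(e^{-c_2N})$ on $[0,1]$, where $B_N$ is an average. By Lemma 4, the same holds on each compact subset of $\Omega$, with $c_2>0$ independent of that subset. Apply the argument of "(c) implies (b)" to $\log(p_N/g_N)$, with $a$ and $\delta$ small compared with $c_2$. Its differences of all orders are $O(e^{-c_2N/2})$.

For the remaining term, put $G(w)=\log g_N(kw/N)-\log g_N(0)$. Choose $a_2>0$ so that $\{V\le a_2\}$ lies within distance $\rho/2$ of $\overline\Omega$. On this set $G$ is holomorphic, and Cauchy's estimate gives $G=O(k/N)$. Use (A1) with $K=k$ on the contour $\{V=a_2\}$, which encloses every node. The difference of order $k$ is at most $C(k/N)e^{-a_2k/2}$. Adding the two contributions proves Eq. (3).

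Finally, $A(k,j)$ decreases in $j$, and $A(k+1,j)=A(k,j)-A(k,j+1)$. Put $\alpha_k=(-1)^k\gamma_k^{(N)}$. Eq. (1) gives

$$
\alpha_k\ge A(k,1)-A(k,2)\ge A(k+1,2),\qquad 2\le k\le N-1,
$$

$$
\alpha_k-\alpha_{k+1}=A(k,2)+(-1)^kA(k,N-k)\ge A(k+1,2),\qquad 2\le k\le N-3.
$$

Since $1/t\ge e^{-t}$,

$$
A(k+1,2)\ge\int_0^\infty e^{-3t}(1-e^{-t})^k\,dt=\frac2{(k+1)(k+2)(k+3)}.
$$

For large $N$, this exceeds twice the error in Eq. (3), simultaneously for all $k$. This proves Eq. (4). Replacing $p(r)$ by $p(1-r)$ gives the statements for the silence interactions. ∎
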